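\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ldet}{ldet}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{hypothesis}{Hypothesis (H)}
\newtheorem*{remark}{Remark}

\title{Maximum-Entropy Sampling on Spiders\\ and the Tractable Support Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum-entropy sampling problem (MESP) asks for an order-$s$ principal submatrix of greatest determinant in an order-$n$ covariance matrix $C$. Al-Thani and Lee proved that it is polynomially solvable when the support graph of $C$ (or of $C^{-1}$) is a spider with a fixed number $r$ of legs. Their algorithm, and a recent one of Fampa and Lee, run through the connected sets containing the body, of which there can be $\Theta(n^r)$.

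We lower the exponent to $\lceil r/2\rceil$, solving MESP on spiders in $\Oh(ns+r^2s^{\lceil r/2\rceil}\log s)$ operations, and we show that any further decrease would carry over to $r$-SUM. On an arbitrary tree with $\kappa$ connected vertex sets, we solve MESP in $\kappa^{2/3}n^{\Oh(1)}$ operations.

We also determine how far polynomial solvability extends. Under a non-uniform form of the exponential-time hypothesis, MESP is polynomially solvable on a class of support graphs if and only if $\kappa$ is polynomially bounded on the class. The class need not have any closure property. Without any hypothesis, we prove that MESP is NP-hard for pentadiagonal matrices and for trees of maximum degree three.
\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $C$ is a real symmetric positive-semidefinite matrix indexed by $N_n:=[1,n]$, where $[a,b]$ is the set of integers from $a$ to $b$. We write $C[S]$ for the principal submatrix on $S\subseteq N_n$ and $\ldet$ for $\log\det$; the empty matrix has determinant $1$. If $C$ is the covariance matrix of a Gaussian vector, then $\ldet C[S]$ measures the entropy of the coordinates in $S$. Given an integer $0<s<n$, the \emph{maximum-entropy sampling problem} of Shewry and Wynn \cite{SW} is to find a set attaining
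\begin{equation}\tag{MESP}
z(C,s):=\max\left\{\ldet C[S]~:~S\subseteq N_n,~|S|=s\right\}.
\end{equation}
We call this instance MESP$(C,s)$. For nonsingular $C$, Jacobi's identity gives $\det C[S]=\det C\cdot\det C^{-1}[N_n\setminus S]$. So the optimal solutions of MESP$(C,s)$ are the complements of those of MESP$(C^{-1},n-s)$.

The \emph{support graph} $G(C)$ has vertex set $N_n$ and an edge $ij$ whenever $i\ne j$ and $C_{ij}\ne0$. A nonempty vertex set is \emph{connected} if it induces a connected subgraph, and $\kappa(G)$ is the number of connected sets of a graph $G$. The \emph{pieces} of a set $S$ are its maximal connected subsets; $\ldet C[S]$ is additive over them. A \emph{spider} is a tree with a vertex, the \emph{body}, whose deletion leaves $r$ paths, the \emph{legs}, each attached to the body at one end.

MESP is NP-hard \cite{KLQ}; see \cite{FLbook,FLsurvey} for the literature on bounds and exact methods. Al-Thani and Lee \cite[Theorems 2 and 3]{AL} proved that it is polynomially solvable when $G(C)$ or $G(C^{-1})$ is a path, or a spider with a fixed number $r$ of legs. Their dynamic program lists the $\Oh(n^r)$ possible pieces containing the body. They remarked that the method extends to graphs with polynomially many possible pieces, if these can be enumerated, and that it breaks down on stars and on binary trees. Ohsaka \cite{Ohsaka} then proved that MESP is NP-hard on stars.

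The closest later work is by Fampa and Lee \cite{FL26}. They solve the tridiagonal case in $\Oh(n^2)$ operations, using a reduction to a path problem with Monge weights and a fixed number of links. Chi and Lian \cite{CL} have since solved that path problem in $\Oh(n\log n)$ time, so we concentrate on $r\ge3$. For spiders, Fampa and Lee tabulate the legs in $\Oh(ns^2)$ operations and observe that the legs are coupled only by the budget and by one scalar Schur complement. Their formula for the optimum still ranges over all pieces of size at most $s$ containing the body. For fixed $r$, there are $\Theta(s^r)$ of these once every leg has at least $s/r$ vertices.

In Section \ref{sec:tri}, we prove an exchange lemma for tridiagonal matrices, and we tabulate the legs in $\Oh(ns)$ operations.

In Section \ref{sec:spiders}, we solve MESP on spiders in $\Oh(ns+r^2s^{\lceil r/2\rceil}\log s)$ operations (Theorem \ref{thm:spider}). For three or four legs, this is $\Oh(n^2\log n)$. The main step is to show that the budget of each leg can be predicted in advance, with an error less than $r$.

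In Section \ref{sec:trees}, we solve MESP on every tree $G$ in $\kappa(G)^{2/3}n^{\Oh(1)}$ operations (Theorem \ref{thm:tree}).

In Section \ref{sec:hard}, we encode summation problems in matrices with a prescribed support graph. One consequence is that MESP on spiders with $r$ legs is at least as hard as $r$-SUM (Theorem \ref{thm:rsum}).

In Section \ref{sec:class}, we prove the converse of the remark of Al-Thani and Lee. Under a non-uniform exponential-time hypothesis, the classes of support graphs on which MESP is polynomially solvable are exactly those on which $\kappa$ is polynomially bounded (Theorem \ref{thm:class}). We also give a general criterion for NP-hardness (Theorem \ref{thm:np}). It covers pentadiagonal matrices and trees of maximum degree three, two cases that, to our knowledge, were open.

As in \cite{AL,FL26}, the bounds for our algorithms count arithmetic operations and comparisons. Logarithms are only notation, because sums of logarithms can be compared as products. For rational data, all intermediate numbers have polynomial length. We assume that the sparse matrix, $C$ or $C^{-1}$, is given by its nonzero entries. Optimal sets are recovered by storing maximizers and tracing back.

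\section{Tridiagonal matrices}\label{sec:tri}

Each leg of a spider carries a tridiagonal matrix. In this section, $T$ is a positive-definite tridiagonal matrix of order $\ell$. For $X\subseteq[1,\ell]$, let $\phi(X):=\ldet T[X]$, and let $h(X)$ be the greatest $e\ge0$ with $[1,e]\subseteq X$. For $0\le a<b\le\ell+1$, put $w(a,b):=\phi([a+1,b-1])$. The Hadamard--Fischer inequality $\phi(X)+\phi(Y)\ge\phi(X\cup Y)+\phi(X\cap Y)$ (see \cite[Section 7.8]{HJ}), applied to two intervals, gives
\begin{equation}\label{eq:monge}
w(a,b)+w(a',b')\ge w(a,b')+w(a',b)\qquad\text{for }a<a'<b<b'.
\end{equation}
This is the Monge property used in \cite{FL26}. Uncrossing two paths by means of it is a standard technique (see \cite{AST}). We need a version that also controls $h$, because a leg acts on the body only through $h$.

\begin{lemma}\label{lem:exchange}
Let $X,Y\subseteq[1,\ell]$. Suppose that either
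\[
\text{\rm(a) }\ |X|\ge|Y|+1\text{ and }\sigma=-1,\qquad\text{or}\qquad\text{\rm(b) }\ |X|\le|Y|-2\text{ and }\sigma=+1.
\]
Then there are $X',Y'\subseteq[1,\ell]$ with $|X'|=|X|+\sigma$, $|Y'|=|Y|-\sigma$, $h(X')\le h(X)$, and
\[
\phi(X')+\phi(Y')\ge\phi(X)+\phi(Y).
\]
\end{lemma}

\begin{proof}
A \emph{listing} of $X$ of \emph{type} $(\alpha,\omega)$, where $\omega-\alpha=\ell-|X|$, is the sequence $(p_j)_{j\in\mathbb Z}$ that equals $0$ for $j\le\alpha$, runs increasingly through $[1,\ell]\setminus X$ for $\alpha<j\le\omega$, and equals $\ell+1$ for $j>\omega$. With $w(0,0):=w(\ell+1,\ell+1):=0$, additivity over pieces gives $\phi(X)=\sum_jw(p_j,p_{j+1})$.

Let $p$ and $q$ be listings of $X$ and $Y$. Their termwise minimum $p\wedge q$ is again a listing of some set, and its type is the coordinatewise maximum of the two types. Likewise, their termwise maximum $p\vee q$ is a listing whose type is the coordinatewise minimum.

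Replacing $p,q$ by $p\wedge q,\,p\vee q$ does not decrease the sum of the two values of $\phi$. To see this, fix $j$. If the pairs $(p_j,p_{j+1})$ and $(q_j,q_{j+1})$ are comparable coordinatewise, then the two $j$-th terms are at most interchanged. Otherwise, by symmetry, $p_j<q_j\le q_{j+1}<p_{j+1}$. Then $q_j\in[1,\ell]$, so $q_j<q_{j+1}$, and \eqref{eq:monge} gives
\[
w(p_j,q_{j+1})+w(q_j,p_{j+1})\ge w(p_j,p_{j+1})+w(q_j,q_{j+1}).
\]

Now let $k:=\ell-|X|$ and $k':=\ell-|Y|$. Take $p$ of type $(0,k)$, so that $h(X)=p_1-1$.

In case (a), take $q$ of type $(k+1-k',k+1)$; here $k+1-k'\le0$. Let $X'$ be the set listed by $p\wedge q$, of type $(0,k+1)$, and let $Y'$ be the set listed by $p\vee q$, of type $(k+1-k',k)$. The sizes are as required, and $h(X')=\min\{p_1,q_1\}-1\le h(X)$.

In case (b), take $q$ of type $(k-1-k',k-1)$; here $k-1-k'\ge1$, so $q_1=0$. Let $X'$ be listed by $p\vee q$, of type $(0,k-1)$, and let $Y'$ be listed by $p\wedge q$, of type $(k-1-k',k)$. The sizes are as required, and $h(X')=p_1-1=h(X)$.
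\end{proof}

Next, we tabulate
\[
g(e,t):=\max\left\{\phi(X)~:~|X|=t,~h(X)=e\right\},
\]
which is $-\infty$ if there is no such $X$. We use matrix searching, as in \cite{FL26}, restricted to a band as in \cite{Wan}. A matrix $M$ is \emph{totally monotone} if, for $a<a'$ and $b<b'$, the inequality $M_{ab}<M_{ab'}$ implies $M_{a'b}<M_{a'b'}$. The algorithm of \cite{SMAWK} finds all row maxima of such a matrix of order $m$ with $\Oh(m)$ operations and comparisons within rows.

\begin{lemma}\label{lem:table}
For $s\ge1$, all values $g(e,t)$ with $0\le e\le t\le\min\{s,\ell\}$ can be computed in $\Oh(\ell s)$ operations.
\end{lemma}

\begin{proof}
The three-term recursion for tridiagonal determinants gives all $w(a,b)$ with $b-a-1\le s$ in $\Oh(\ell s)$ operations. For $a,k\ge0$ with $0\le\ell-a-k\le s$, let $R(a,k)$ be the greatest value of $\phi$ on a subset of $[a+1,\ell]$ that omits exactly $k$ elements of this interval. Then $R(a,0)=w(a,\ell+1)$. For $k\ge1$, choosing the first omitted element $b$ gives
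\[
R(a,k)=\max\left\{w(a,b)+R(b,k-1)~:~a<b\le\ell-k+1\right\}.
\]
For fixed $k$, the index $a$ ranges over an interval $I$ of at most $s+1$ integers, and $b$ ranges over $I+1$. Complete the array of terms to a square matrix by ranking the entries with $b\le a$ below the other entries of their row, in increasing order of $b$. This matrix is totally monotone. Indeed, let $a<a'$ and $b<b'$. If $b\le a'$, then column $b'$ beats column $b$ in row $a'$ by construction. If $b>a'$, then \eqref{eq:monge} applies. So each of the $\ell$ values of $k\geq1$ costs $\Oh(s)$ operations.

Finally, $g(e,t)=w(0,e+1)+R(e+1,\ell-t-1)$ for $e\le t<\ell$. For $t=\ell$, the only finite value is $g(\ell,\ell)=w(0,\ell+1)$.
\end{proof}

\section{Spiders}\label{sec:spiders}

We begin with a formula that holds for any tree. Suppose that $G(C)$ is a tree, and fix a vertex $o$ with neighbors $u_1,\dots,u_r$. The \emph{branch} $V_i$ is the component of $G(C)-o$ containing $u_i$. The \emph{head} of a set $X\subseteq V_i$ is the piece of $X$ containing $u_i$, or $\emptyset$ if $u_i\notin X$. For a head $E\subseteq V_i$, let
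\[
x_i(E):=C_{ou_i}^2\left(C[E]^{-1}\right)_{u_iu_i},\qquad x_i(\emptyset):=0.
\]
For spiders, part (ii) below is \cite[Lemma 13]{FL26}. Part (i) lets us allow singular $C$.

\begin{lemma}\label{lem:schur}
Suppose that $G(C)$ is a tree.
\begin{itemize}
\item[\rm(i)] Every proper principal submatrix of $C$ is positive definite.
\item[\rm(ii)] If $S=\{o\}\cup X_1\cup\dots\cup X_r$, where $X_i\subseteq V_i$ has head $E_i$, then
\[
\det C[S]=\Big(C_{oo}-\sum_{i=1}^rx_i(E_i)\Big)\prod_{i=1}^r\det C[X_i].
\]
\item[\rm(iii)] If $E\subseteq E'$ are heads in $V_i$, then $x_i(E)\le x_i(E')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Because $G(C)$ is a tree, symmetric sign changes make all off-diagonal entries nonpositive. If a proper principal submatrix is singular, then $y^{\mathsf T}Cy=0$ for some $y\ne0$ with a zero coordinate. Then $|y|^{\mathsf T}C|y|\le0$, so $C|y|=0$. But $(C|y|)_v<0$ at any vertex $v$ that is outside the support of $y$ and adjacent to it.

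(ii) Take the Schur complement of the block-diagonal matrix $C[S\setminus\{o\}]$. The only neighbors of $o$ are the $u_i$, and $C[E_i]$ is a diagonal block of $C[X_i]$.

(iii) $x_i(E)$ is the maximum of $2C_{ou_i}y_{u_i}-y^{\mathsf T}Cy$ over vectors $y$ supported on $E$.
\end{proof}

For the rest of this section, $G(C)$ is a spider with body $o$. We number the vertices of leg $V_i$ from $1$ to $\ell_i$, starting next to the body, and we write $\phi_i$ and $g_i$ for the functions of Section \ref{sec:tri} on $C[V_i]$. The head of $X\subseteq V_i$ is $[1,h(X)]$, and we abbreviate $x_i([1,e])$ to $x_i(e)$.

Lemma \ref{lem:schur}(ii) suggests dividing the legs into two groups and meeting in the middle, as Horowitz and Sahni \cite{HS} did for the knapsack problem. The obstacle is the cardinality constraint: each choice of heads in a group would have to be evaluated for $s$ different budgets. The next lemma shows that $\Oh(r)$ budgets suffice.

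\begin{lemma}\label{lem:prox}
Let $Y_i\subseteq V_i$ maximize $\sum_i\phi_i(Y_i)$ subject to $\sum_i|Y_i|=s-1$, and let $t_i^*:=|Y_i|$. Among the $s$-element sets containing $o$, one of greatest determinant satisfies
\[
-1\le|S\cap V_i|-t_i^*\le r-1\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Write $X_i:=S\cap V_i$ and $\delta_i:=|X_i|-t_i^*$, so that $\sum_i\delta_i=0$. Among the sets $S\ni o$ of greatest determinant, choose one minimizing $\sum_i|\delta_i|$. It is enough to prove that $\delta_i\ge-1$ for all $i$.

Suppose that $\delta_i\le-2$. Then $\delta_j\ge1$ for some $j$. Apply Lemma \ref{lem:exchange}(b) to $X_i,Y_i$ and Lemma \ref{lem:exchange}(a) to $X_j,Y_j$. We have $|Y_i'|+|Y_j'|=|Y_i|+|Y_j|$, so the optimality of the sets $Y_1,\dots,Y_r$ gives
\[
\phi_i(Y_i')+\phi_j(Y_j')\le\phi_i(Y_i)+\phi_j(Y_j).
\]
Adding the two inequalities from Lemma \ref{lem:exchange}, we deduce that
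\[
\phi_i(X_i')+\phi_j(X_j')\ge\phi_i(X_i)+\phi_j(X_j).
\]
Replace $X_i,X_j$ by $X_i',X_j'$. The size of $S$ is unchanged, and neither head grows. So both factors in Lemma \ref{lem:schur}(ii), which are positive, do not decrease. But $\sum_i|\delta_i|$ decreases by $2$, a contradiction.
\end{proof}

The two groups of legs are then combined by a planar computation.

\begin{lemma}\label{lem:env}
Given a number $c$ and two lists, each of at most $P\geq2$ pairs $(\pi,\xi)$ with $\pi>0$, we can maximize $\pi\pi'(c-\xi-\xi')$, over $(\pi,\xi)$ in the first list and $(\pi',\xi')$ in the second, in $\Oh(P\log P)$ operations.
\end{lemma}

\begin{proof}
Compute the upper envelope of the lines $y\mapsto\pi'(y-\xi')$; this is a planar convex-hull computation \cite{PS}. For each $(\pi,\xi)$, evaluate the envelope at $y=c-\xi$ by binary search, and multiply by $\pi$.
\end{proof}

\begin{theorem}\label{thm:spider}
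Suppose that $G(C)$ is a spider with $r\ge3$ legs, of orders $\ell_1,\dots,\ell_r$, and that $2\le s<n$. Let $m_i:=\min\{\ell_i+1,s\}$. For any partition of $[1,r]$ into sets $A$ and $B$, MESP$(C,s)$ can be solved in $\Oh(ns+rP\log P)$ operations, where
\[
P:=\max\Big\{\prod_{i\in A}m_i,~\prod_{i\in B}m_i\Big\}.
\]
In particular, it can be solved in
\[
\Oh\big(ns+r^2s^{\lceil r/2\rceil}\log s\big)
\]
operations. If instead $G(C^{-1})$ is the spider, the same holds with $n-s$ in place of $s$.
\end{theorem}

\begin{proof}
\emph{The legs.} By Lemma \ref{lem:table}, we compute all of the tables $g_i$ in $\Oh(ns)$ operations. We set $g_i:=-\infty$ outside its table. The same interval determinants give $x_i(e)$ for $e<m_i$, because $x_i(e)$ is $C_{ou_i}^2$ times the ratio of the determinants on $[2,e]$ and $[1,e]$ when $e\geq1$.

The greatest value of $\phi_i$ on a $t$-element set is $\max_eg_i(e,t)$. We combine these values by $(\max,+)$-convolution, one leg at a time, for all total budgets up to $s$. Leg $i$ costs $\Oh(\ell_is)$ operations. Budget $s$ gives the best solution that avoids $o$, and budget $s-1$ gives the numbers $t_i^*$ of Lemma \ref{lem:prox}.

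\emph{The two groups.} Let $H\in\{A,B\}$. For each vector $e=(e_i)_{i\in H}$ with $0\le e_i<m_i$, and each $d\in[-r,r]$, define
\begin{align*}
\xi_H(e)&:=\sum_{i\in H}x_i(e_i),\\
\pi_H(e,d)&:=\max\Big\{\prod_{i\in H}\exp g_i(e_i,t_i^*+\delta_i)~:~\delta_i\in[-1,r-1],~\sum_{i\in H}\delta_i=d\Big\},
\end{align*}
where an empty maximum is $0$. We compute these by extending $e$ one coordinate at a time. All partial sums of the $\delta_i$ lie in $[-r,2r]$, so one extension costs $\Oh(r^2)$ operations. Because $m_i\ge2$, there are at most $2P$ nonempty partial vectors. The total cost is $\Oh(r^2P)$.

\emph{The body.} Consider
\begin{equation}\label{eq:mitm}
\max_{d\in[-r,r]}~\max_{e,e'}~\pi_A(e,d)\,\pi_B(e',-d)\,\big(C_{oo}-\xi_A(e)-\xi_B(e')\big),
\end{equation}
where we omit terms in which $\pi_A$ or $\pi_B$ vanishes. By Lemma \ref{lem:schur}(ii), every term is the determinant of an $s$-element set containing $o$. Conversely, take the set given by Lemma \ref{lem:prox}. Its heads have fewer than $m_i$ vertices, and the sum of its $\delta_i$ over $A$ lies in $[-r,r]$. So some term is at least its determinant. Hence \eqref{eq:mitm} is the greatest determinant of a solution containing $o$. We evaluate it by $2r+1$ applications of Lemma \ref{lem:env}, and we return the better of the two solutions found.

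Because $P^2\ge2^r$, we have $r^2P=\Oh(rP\log P)$, which proves the first bound. For the second, take $|A|,|B|\le\lceil r/2\rceil$, so that $P\le s^{\lceil r/2\rceil}$. The last assertion follows by complementation.
\end{proof}

\begin{example}
With three or four legs, the bound is $\Oh(ns+s^2\log s)$. With five or six legs, it is $\Oh(ns+s^3\log s)$. For a star, every $m_i$ equals $2$, so MESP for an arbitrary positive-semidefinite arrowhead matrix is solved in $\Oh(n^22^{n/2})$ operations.
\end{example}

\section{Trees}\label{sec:trees}

We first record the general algorithm suggested in \cite[Section 2]{AL}. The short proof shows that no assumption about enumerating the connected sets is needed.

\begin{proposition}\label{prop:general}
For any $C$, in $\kappa(G(C))\,n^{\Oh(1)}$ operations we can find an optimal $t$-element subset of $X$ for every connected set $X$ and every $t\le|X|$. Afterward, we can do the same for any given $Z\subseteq N_n$ in $n^{\Oh(1)}$ operations.
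\end{proposition}

\begin{proof}
The optimal values for any set $Z$ are the $(\max,+)$-convolution of those for its pieces. For a connected set $X$, the case $t=|X|$ is a single determinant. For $t<|X|$, the optimum is the best, over $v\in X$, of the optima for $X\setminus\{v\}$, whose pieces are smaller connected sets. We run this recursion from the components of $G(C)$, storing each result so that no set is processed twice. Every connected set is reached, because a connected $X'\subsetneq X$ lies in a piece of $X\setminus\{v\}$ for any $v\in X\setminus X'$.
\end{proof}

On a tree, we can avoid visiting most of the connected sets.

\begin{theorem}\label{thm:tree}
If $G(C)$ or $G(C^{-1})$ is a tree $G$, then MESP can be solved in $\kappa(G)^{2/3}n^{\Oh(1)}$ operations. In particular, $n^{2r/3+\Oh(1)}$ operations suffice if $G$ has $r$ leaves.
\end{theorem}

\begin{proof}
We may assume that $G=G(C)$. Write $\kappa:=\kappa(G)$. For an edge $uv$, let $c(u,v)$ be the number of connected sets that contain $u$ but not $v$. These numbers, and $\kappa$, can be computed in polynomial time from the recursion $c(u,v)=\prod_y(1+c(y,u))$, where $y$ ranges over the neighbors of $u$ other than $v$. Taking unions shows that $c(u,v)\,c(v,u)\le\kappa$.

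Orient each edge $uv$ from $u$ to $v$ so that $c(u,v)\le c(v,u)$, and let $o$ be a sink. We use the notation of Lemma \ref{lem:schur} at $o$. Branch $V_i$ has $m_i:=1+c(u_i,o)\le2\sqrt\kappa$ possible heads. Also, $\prod_im_i\le\kappa$, because this product counts the connected sets containing $o$.

We can partition the branches into groups $A$ and $B$ so that the product of the $m_i$ over each group is at most $2\kappa^{2/3}$. If some $m_i\ge\kappa^{1/3}$, take $A:=\{i\}$. Otherwise, add branches to $A$ until its product reaches $\kappa^{1/3}$ or no branch remains.

A connected subset of $V_i$ is determined by its vertex $v$ nearest to $u_i$, together with the head obtained by adding the path from $u_i$ to $v$. So $V_i$ has at most $nm_i$ connected subsets, and applying Proposition \ref{prop:general} to all branches costs $\sqrt\kappa\,n^{\Oh(1)}$ operations. Convolution then gives the best solution avoiding $o$.

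The subsets of $V_i$ with head $E$ are the sets $E\cup X$, where $X\subseteq V_i$ avoids $u_i$, $E$ and all neighbors of $E$. So for each $E$, we obtain $x_i(E)$, and the best subset of each size with head $E$, in $n^{\Oh(1)}$ operations. For each group, each choice of heads in it, and each total size $t$, convolution gives the greatest product $\pi$ of the determinants in its branches; let $\xi$ be the sum of the $x_i(E_i)$. For each $t\in[0,s-1]$, apply Lemma \ref{lem:env} with $c=C_{oo}$ to the pairs $(\pi,\xi)$ of size $t$ for $A$ and of size $s-1-t$ for $B$. By Lemma \ref{lem:schur}(ii), this gives the best solution containing $o$, within the stated bound.

Finally, a subtree has at most $r$ leaves and is determined by them, so $\kappa\le n^r$.
\end{proof}

\section{Hard instances}\label{sec:hard}

We turn to lower bounds. They apply to any graph in which a spider appears after contracting a connected set.

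\begin{definition}
A \emph{spider model} in a graph $G$ consists of a connected set $K$, the \emph{body}, and $r\geq0$ disjoint nonempty paths $V_1,\dots,V_r$ in $G-K$, the \emph{legs}, such that the first vertex of each leg has a neighbor in $K$. The legs need not be induced, and other edges of $G$ are ignored. The \emph{weight} of the model is $\prod_i(|V_i|+1)$, and $\Lambda(G)$ is the greatest weight of a spider model in $G$.
\end{definition}

A \emph{$k$-transversal} is a set of $k$ leg vertices, no two on the same leg. When the leg vertices carry integer labels, a transversal is \emph{balanced} if its labels sum to zero.

\begin{lemma}\label{lem:encode}
Suppose that we are given a graph $G$ on $N_n$, a spider model in $G$ with $r$ legs, integers $k\in[1,r]$ and $U\geq1$, and labels $u_v\in[-U,U]$ on the leg vertices that are nonincreasing along each leg. In time polynomial in $n+\log U$, we can construct a rational positive-definite matrix $Q$ with $G(Q)=G$ and the following property: if there is a balanced $k$-transversal, then every optimal solution of MESP$(Q^{-1},k)$ is one.

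If $G$ is itself the spider and $r$ is fixed, then the entries of $Q$ have $\Oh(\log(nU))$ bits, and its nonzero entries are computed in time $n(\log(nU))^{\Oh(1)}$.
\end{lemma}

The proof is in Appendix 1. Up to scaling and a small error, $Q^{-1}$ is the covariance matrix of independent Brownian motions that run along the legs from a common random starting value. The sampling times along a leg are very close together, so choosing two vertices of one leg is poor. A transversal has determinant close to $(k+1)(1+Y)e^{-Y}$, where $Y$ is proportional to the sum of its labels. The use of this function to detect a zero sum is due to Ohsaka \cite{Ohsaka}, who applied it to stars. The new features are that a leg stores a whole list of alternatives, and that the body can be any connected set of an arbitrary graph.

In the \emph{$r$-SUM} problem, we are given $r$ lists of $m$ integers of absolute value $m^{\Oh(1)}$, and we ask whether one integer can be chosen from each list so that the sum is zero. Meeting in the middle solves it in $\Oh(m^{\lceil r/2\rceil}\log m)$ operations.

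\begin{theorem}\label{thm:rsum}
For fixed $r\ge3$, $r$-SUM reduces in time $m(\log m)^{\Oh(1)}$ to one instance of MESP in which $C$ is positive definite with $\Oh(\log m)$-bit entries, and $G(C)$ is a spider with $r$ legs and $rm+1$ vertices.
\end{theorem}

\begin{proof}
Sort the lists, use list $i$ to label a leg with $m$ vertices, and apply Lemma \ref{lem:encode} with $k=r$. Solve MESP$(Q,n-r)$, and check whether the complement of the solution is a balanced transversal.
\end{proof}

Thus an algorithm for these spiders using $\Oh(n^{\lceil r/2\rceil-\varepsilon})$ operations would give, in the same model of computation, a polynomial improvement over meeting in the middle for $r$-SUM. This is the only sense in which we claim that the exponent in Theorem \ref{thm:spider} is best possible.

For general graphs we start from \textsc{Subset Sum}: given $N$ positive integers and a target $\tau>0$, decide whether some of the integers sum to $\tau$.

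\begin{lemma}\label{lem:subset}
Suppose that we are given a graph $G$ on $N_n$ and a spider model in it with $\sum_i\lfloor\log_2(|V_i|+1)\rfloor\ge N$. Then an instance of \textsc{Subset Sum} with $N$ integers reduces, in time polynomial in $n$ and its length, to at most $N$ instances of MESP with $C$ positive definite and $G(C)=G$.
\end{lemma}

\begin{proof}
Distribute the integers among the legs, giving $b_i\le\log_2(|V_i|+1)$ of them to leg $i$. Discard the legs with $b_i=0$, and shorten each other leg to its first $2^{b_i}-1$ vertices. At most $N$ legs remain. Assign to the vertices of leg $i$, in nonincreasing order, the sums $\sigma_v$ of the nonempty subsets of its $b_i$ integers.

The answer is yes if and only if, for some $k$, there is a $k$-transversal that is balanced for the labels $u_v:=k\sigma_v-\tau$. For each $k$, we decide this by applying Lemma \ref{lem:encode}, solving MESP$(Q,n-k)$, and checking the complement of the solution.
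\end{proof}

\section{Tractable support graphs}\label{sec:class}

The algorithm of Proposition \ref{prop:general} is governed by $\kappa(G)$, and the reduction of Lemma \ref{lem:subset} is governed by $\Lambda(G)$. Clearly $\Lambda(G)\le\kappa(G)$. The next lemma shows that the two are polynomially related, up to a polynomial in $n$. Its proof, in Appendix 1, refines the familiar fact that a graph without a spanning tree with many leaves consists mostly of long paths (see Kleitman and West \cite{KW}).

\begin{lemma}\label{lem:graph}
Let $G$ be a graph on $n$ vertices.
\begin{itemize}
\item[\rm(i)] $\kappa(G)\le n^2+n\,\Lambda(G)^{22}$.
\item[\rm(ii)] In polynomial time, we can find a spider model in $G$ whose number $r$ of legs satisfies $\kappa(G)\le n^2+n\,(2n)^{20r}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:np}
Let $\mathcal G$ be a class of graphs. Suppose that, given $m$, we can construct in time $m^{\Oh(1)}$ a graph $G\in\mathcal G$ with $\kappa(G)\ge2^m$. Then MESP is NP-hard, under Turing reductions, for positive-definite $C$ with $G(C)\in\mathcal G$. The same holds with $G(C^{-1})\in\mathcal G$.
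\end{theorem}

\begin{proof}
Given an instance of \textsc{Subset Sum} with $N$ integers, construct $G$ for $m=N^2$. It has $N^{\Oh(1)}$ vertices, so Lemma \ref{lem:graph}(ii) gives a spider model with $\Omega(N^2/\log N)$ legs. For large $N$, this is at least $N$, and Lemma \ref{lem:subset} applies. The last assertion follows by complementation.
\end{proof}

\begin{example}
A \emph{comb} is a path with one pendant vertex attached to each of its vertices. It is a tree of maximum degree three, and the path together with any set of pendant vertices is connected. In the support graph of a pentadiagonal matrix with no zeros in its band, the odd indices together with any set of even indices are connected. In a complete binary tree, the internal vertices together with any set of leaves are connected. By Theorem \ref{thm:np}, MESP is NP-hard in all three cases. So polynomial solvability for tridiagonal matrices does not survive one more pair of diagonals, unless $\mathrm P=\mathrm{NP}$.
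\end{example}

Theorem \ref{thm:np} leaves out classes on which $\kappa$ grows only slightly faster than a polynomial. Such classes can have quasi-polynomial algorithms, by Proposition \ref{prop:general}, so we should not expect NP-hardness. We use the exponential-time hypothesis \cite{IPZ} instead. An arbitrary class need not be decidable, and it may contain graphs of only a sparse set of orders. We therefore take the hypothesis in its non-uniform form, for all large input sizes.

\begin{hypothesis}
There is a $\delta>0$ such that, for every sufficiently large $m$, no Boolean circuit of size at most $2^{\delta m}$ decides satisfiability of 3-CNF formulas with at most $m$ variables and at most $m$ clauses.
\end{hypothesis}

\begin{theorem}\label{thm:class}
Assume {\rm(H)}. For every class $\mathcal G$ of graphs, the following are equivalent.
\begin{itemize}
\item[\rm(i)] There is a polynomial $p$ such that $\kappa(G)\le p(n)$ for every $n$-vertex $G\in\mathcal G$.
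\item[\rm(ii)] MESP is solvable in polynomial time for rational positive-definite $C$ with $G(C)\in\mathcal G$.
\item[\rm(iii)] MESP is solvable in polynomial time for rational positive-definite $C$ with $G(C^{-1})\in\mathcal G$.
\end{itemize}
Only the implications from {\rm(ii)} and {\rm(iii)} to {\rm(i)} use {\rm(H)}.
\end{theorem}

\begin{proof}
Complementation shows that (ii) and (iii) are equivalent, and (i) implies (ii) by Proposition \ref{prop:general}.

Assume (ii). Let $G\in\mathcal G$ have $n\ge2$ vertices, and fix a spider model of weight $\Lambda:=\Lambda(G)$. Put $m:=\lfloor\frac18\log_2\Lambda\rfloor$. Because $\Lambda\le2^n$, we have $m\le n$. Because $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have
\[
\sum_i\lfloor\log_2(|V_i|+1)\rfloor\ge\tfrac12\log_2\Lambda\ge4m.
\]
The standard reduction \cite[Section 34.5.5]{CLRS} turns a 3-CNF formula with at most $m$ variables and at most $m$ clauses into an instance of \textsc{Subset Sum} with at most $4m$ integers of $\Oh(m)$ bits. We follow it by Lemma \ref{lem:subset} and the algorithm in (ii), with $G$ and the model hard-wired. This gives a circuit of size at most $n^c$ that decides satisfiability of all such formulas, where $c$ does not depend on $G$.

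By (H), either $m$ is bounded by a constant or $2^{\delta m}<n^c$. In both cases, $\Lambda<2^{8(m+1)}$ is bounded by a fixed polynomial in $n$. Now Lemma \ref{lem:graph}(i) gives (i).
\end{proof}

\begin{remark}
Under (H), the best exponent for spiders with $r$ legs is $\Theta(r)$. Theorem \ref{thm:spider} gives the upper bound. For the lower bound, fix $r$, and apply Lemma \ref{lem:subset} to the spider whose legs have $2^{\lceil4m/r\rceil}-1$ vertices each. An algorithm with exponent $\alpha\ge1$ then gives circuits of size $2^{\Oh(\alpha m/r)+o(m)}$ for the formulas in (H), with an absolute constant in the $\Oh(\cdot)$. Hence $\alpha=\Omega(r)$. We do not know whether the exponent $2/3$ in Theorem \ref{thm:tree} can be lowered to $1/2$.
\end{remark}

\section*{Appendix 1: Deferred proofs}

\subsection*{Proof of Lemma \ref{lem:encode}}

Let $V$ be the set of leg vertices. Put
\[
\gamma:=\frac1{4\cdot6^k},\qquad\varepsilon:=\frac{\gamma}{(k+1)U},
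\]
and, for $v\in V$,
\[
y_v:=\varepsilon u_v,\qquad R_v:=\frac1{1+(k+1)y_v},\qquad d_v:=\sqrt{e^{-y_v}/R_v}\,.
\]
Put $d_v:=0$ for $v\notin V$. The numbers $R_v$ are nondecreasing along each leg and lie between $1/(1+\gamma)$ and $1/(1-\gamma)$. Because $\gamma\le1/24$, we have $R_v<2$, $d_v^2<2$, and $|R_v-R_{v'}|\le4\gamma$.

\medskip\noindent\emph{Step 1: a singular matrix with the right minors.}
We define a rooted forest $F$ in $G$. Take a spanning tree of $K$, rooted at some $o\in K$. The parent of the first vertex of a leg is one of its neighbors in $K$, and the parent of each later leg vertex is its predecessor. Vertices outside $K\cup V$ are isolated roots. Let $\Pi_{vv'}:=1$ if $v'$ is the parent of $v$, and $\Pi_{vv'}:=0$ otherwise. Then $A:=(I-\Pi)^{-1}$ has $A_{vv'}=1$ if $v'$ is $v$ or an ancestor of $v$, and $A_{vv'}=0$ otherwise.

Let $\rho_o:=1$. Let $\rho_v:=R_v$ if $v$ is the first vertex of a leg, and let $\rho_v:=R_v-R_{v'}\ge0$ if $v$ is a later leg vertex with parent $v'$. Let $\rho_v:=0$ for all other vertices. Define the positive-semidefinite matrix
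\begin{equation}\label{eq:sigma}
\Sigma:=\Diag(d)\,A\Diag(\rho)A^{\mathsf T}\Diag(d).
\end{equation}
Its rows outside $V$ vanish. For $v,v'\in V$, we have $\Sigma_{vv'}=d_vd_{v'}M_{vv'}$, where $M_{vv'}=1+\min\{R_v,R_{v'}\}$ if $v$ and $v'$ are on the same leg, and $M_{vv'}=1$ otherwise. In particular, all entries of $\Sigma$ lie between $0$ and $6$.

Let $|S|=k$. We consider three cases.

\smallskip\noindent Case 1: $S\not\subseteq V$. Then $\det\Sigma[S]=0$.

\smallskip\noindent Case 2: $S\subseteq V$ contains distinct $v,v'$ on one leg, with $R_v\le R_{v'}$. In the positive-semidefinite matrix $M[S]$, subtract row and column $v$ from row and column $v'$. The diagonal entry at $v'$ becomes $R_{v'}-R_v\le4\gamma$, and the other diagonal entries are at most $3$. By Hadamard's inequality,
\[
\det\Sigma[S]\le2^k\cdot3^{k-1}\cdot4\gamma\le1.
\]

\noindent Case 3: $S$ is a $k$-transversal. Then $M[S]$ is an all-ones matrix plus $\Diag((R_v)_{v\in S})$. With $Y:=\sum_{v\in S}y_v$, we get
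\[
\det\Sigma[S]=\Big(1+\sum_{v\in S}\frac1{R_v}\Big)\prod_{v\in S}d_v^2R_v=(k+1)(1+Y)e^{-Y}.
\]
If $S$ is balanced, this equals $k+1$. Otherwise $\varepsilon\le|Y|\le1$, and
\[
1-(1+Y)e^{-Y}=\int_0^Yte^{-t}\,dt\ge\frac{Y^2}{2e}\ge\frac{\varepsilon^2}6.
\]

So balanced $k$-transversals have determinant $k+1$, and all other $k$-element sets have determinant at most $k+1-\varepsilon^2/3$.

Put $\zeta:=\varepsilon^2/(7^k\,k\cdot k!)$. If every entry of $\Sigma$ changes by at most $\zeta$, then every order-$k$ minor changes by at most $k!\cdot k\cdot7^{k-1}\zeta=\varepsilon^2/7$, which is less than half of this gap. It therefore suffices to construct a rational positive-definite $Q$ with $G(Q)=G$ such that $Q^{-1}$ is within $\zeta$ of $\Sigma$ in every entry.

\medskip\noindent\emph{Step 2: rounding.}
Let $\eta$ be the power of $1/2$ with $\zeta/(200n)<\eta\le\zeta/(100n)$. Replace every $\rho_v$ and $d_v$, including the zeros, by a positive integer multiple of $\eta$ at distance at most $2\eta$. Call the results $\tilde\rho_v$ and $\tilde d_v$, and let $\tilde\Sigma$ be given by \eqref{eq:sigma} with these values.

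The entries of $A\Diag(\rho)A^{\mathsf T}$ are at most $3$ and change by at most $2n\eta$. The numbers $d_v$ and $\tilde d_v$ are at most $2$. So each entry of $\Sigma$ changes by at most $8n\eta+24\eta\le\zeta/2$. The matrix $\tilde\Sigma$ is positive definite, with inverse
\[
Q_0:=\Diag(\tilde d)^{-1}(I-\Pi)^{\mathsf T}\Diag(\tilde\rho)^{-1}(I-\Pi)\Diag(\tilde d)^{-1}.
\]
The support graph of $Q_0$ is exactly $F$.

\medskip\noindent\emph{Step 3: the remaining edges.}
Let $E$ be the adjacency matrix of the edges of $G$ that are not in $F$. Put $\theta:=\zeta/(200n^3)$ and $Q:=Q_0+\theta E$, so that $G(Q)=G$. In the spectral norm, $\|\tilde\Sigma\|\le7n$ and $\|E\|\le n$, so $\theta\|\tilde\Sigma\|\|E\|\le1/2$. Hence $Q$ is positive definite, and the Neumann series gives
\[
\|Q^{-1}-\tilde\Sigma\|\le2\theta\|\tilde\Sigma\|^2\|E\|\le98n^3\theta\le\zeta/2.
\]
So $Q$ has the required property.

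Finally, $\log(1/\eta)$ and $\log(1/\theta)$ are $\Oh(k\log(k+1)+\log(nU))$, and each $\tilde\rho_v$ and $\tilde d_v$ can be computed in time polynomial in this quantity. An entry of $Q_0$ in row $v$ is a sum of at most $1+\deg_F(v)$ terms, each the reciprocal of a product of three of these numbers, up to sign. The bounds on time and on length follow. \qed

\subsection*{Proof of Lemma \ref{lem:graph}}

Suppose first that $G$ is connected and $n\ge3$. Start with any spanning tree, and exchange one tree edge for one non-tree edge as long as this increases the number of leaves. In polynomial time, we reach a spanning tree $T$ that no exchange improves. Let $r$ be its number of leaves. The non-leaves form the body of a spider model whose legs are the leaves, so $2^r\le\Lambda:=\Lambda(G)$.

Let $W_0$ be the set of vertices whose degree in $T$ is not $2$, so that $|W_0|\le2r-2$. Let $W$ consist of $W_0$ and all vertices of degree at least $3$ in $G$.

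\medskip\noindent\emph{Claim:} $|W|\le10r$.

Let $v\in W\setminus W_0$. Then $v$ is on a non-tree edge $vu$. Let $v,x,y,\dots,u$ be the path from $v$ to $u$ in $T$, where $y=u$ is possible. Suppose that $x,y\notin W_0$, and exchange $xy$ for $vu$. If $y\ne u$, then $x$ and $y$ become leaves, and only $u$ can cease to be a leaf. If $y=u$, then $x$ becomes a leaf and no leaf is lost. Both contradict the choice of $T$. So $v$ is within distance $2$ of $W_0$ in $T$. Now $T-W_0$ consists of at most $|W_0|-1$ paths, each containing at most four such vertices. Hence $|W|\le5|W_0|\le10r$, which proves the claim.

\medskip
A vertex outside $W$ has degree $2$ in $G$, and both of its edges are in $T$. So the components of $G-W$ are paths of $T$, attached to $W$ only at their ends. We call them \emph{threads}. Suppressing the vertices outside $W$ turns $T$ into a tree on $W$, so there are at most $|W|-1\le10r$ threads.

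We now count the connected sets $X$. At most $n^2$ of them avoid $W$, because these are subpaths of threads. For any other $X$, let $K$ be the union of $X\cap W$ and the threads contained in $X$. There are at most $2^{20r}$ possibilities for $K$.

Consider a thread that meets $X$ but is not contained in $X$. Each piece of its intersection with $X$ contains exactly one end of the thread, and is attached to the rest of $X$ by a single edge, which goes to $X\cap W$. Deleting all such pieces from $X$ leaves $K$, so $K$ is connected. Therefore the threads outside $K$ that have an end adjacent to $K$ are the legs of a spider model with body $K$.

The set $X\setminus K$ lies in these legs, and it meets each in the union of an initial and a final segment. A leg with $\ell$ vertices allows at most $(\ell+1)^2\le n^2$ such choices. So each $K$ arises from at most $\min\{\Lambda^2,n^{20r}\}$ sets $X$, and
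\[
\kappa(G)\le n^2+2^{20r}\min\{\Lambda^2,n^{20r}\}\le n^2+\min\{\Lambda^{22},(2n)^{20r}\}.
\]

A connected graph with $n\le2$ has $\kappa(G)\le n^2$, and for it we take a model with no legs. For a general graph, we sum these bounds over the at most $n$ components. This gives (i). It also gives (ii), if we keep the model with the most legs. \qed

\end{document}
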